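\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\def\va{\mathbf{a}} \def\vb{\mathbf{b}} \def\ve{\mathbf{e}}
\def\vu{\mathbf{u}} \def\vv{\mathbf{v}} \def\vx{\mathbf{x}}
\def\vy{\mathbf{y}} \def\vz{\mathbf{z}}
\def\mA{\mathbf{A}} \def\mC{\mathbf{C}} \def\mD{\mathbf{D}}
\def\mE{\mathbf{E}} \def\mG{\mathbf{G}} \def\mH{\mathbf{H}}
\def\mI{\mathbf{I}} \def\mM{\mathbf{M}} \def\mP{\mathbf{P}}
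\def\mQ{\mathbf{Q}} \def\mU{\mathbf{U}} \def\mV{\mathbf{V}}
\def\mX{\mathbf{X}} \def\mY{\mathbf{Y}} \def\mO{\mathbf{0}}
\def\mS{\boldsymbol{\Sigma}}

\title{Optimal Variance Bounds for Randomized Iterative Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The error of many randomized solvers is multiplied at each step by an independent random matrix. The variance of the squared error measures how well a single run is described by the average one. Anderson, Collins, Haddock, Lok and Rebrova bounded this variance in terms of two spectral parameters. For the randomized Kaczmarz method in $n$ unknowns, their argument gives a bound of constant order after $n$ steps, whatever the system.

We determine the worst-case variance up to an absolute constant, at every iteration, for methods whose updates are positive semidefinite contractions. The answer depends on the extreme rates of expected progress and on the kurtosis of the progress in one step. For Kaczmarz with bounded kurtosis, the variance is at all times at most of the order of the reciprocal stable rank, however ill-conditioned the system is. For arbitrary update matrices and a uniformly random initial direction, we improve the earlier bound by the factor $(d+2)/(n+2)$, where $d$ bounds the rank of the difference of two updates. For the Kaczmarz and Gauss--Seidel methods we strengthen this to a sharp comparison in convex order, which gives sub-Gaussian tails for every matrix.
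\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Randomized iterative methods solve a large problem by reading a small random part of it at each step. Their guarantees usually concern the mean error. The standard example is the \emph{randomized Kaczmarz (RK)} method for a consistent system $\mA\vx=\vb$, where $\mA$ has full column rank $n\ge2$. Strohmer and Vershynin~\cite{SV} showed that if rows are sampled in proportion to their squared norms, then $\ve_k=\vx_k-\vx^*$ satisfies
\[
\E\|\ve_k\|^2\le\left(1-\frac{\sigma_{\min}^2(\mA)}{\|\mA\|_F^2}\right)^k\|\ve_0\|^2 .
\]
A solver is normally run once, so one also needs to know how far $\|\ve_k\|^2$ is likely to be from its mean.

We study this question for \emph{linear} methods, that is, for recursions
\begin{equation}\label{eq:rec}
\ve_k=\mY_k\ve_{k-1},
\end{equation}
where the $\mY_k$ are independent copies of a random $n\times n$ matrix $\mY$ with $\E\|\mY\|^4<\infty$. For RK, $\mY$ is the orthogonal projection onto the complement of a random row. For the \emph{randomized Gauss--Seidel (RGS)} method~\cite{LL}, $\ve_k$ is the residual, the ambient space is the range of $\mA$, and $\mY$ projects onto the complement of a random column. Block and sketch-and-project methods~\cite{GR} also give orthogonal projections. Stochastic gradient descent (SGD) on a consistent least-squares problem gives positive semidefinite contractions when the step size is small enough.

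\subsection{Tensor based variance bound}\label{subsec:baseline}
Our benchmark is the main theorem of Anderson, Collins, Haddock, Lok and Rebrova~\cite[Theorem~1.2]{ACHLR}. With
\[
\mu:=\|\E[(\mY^\top\mY)^{\otimes2}]\|,\qquad \eta:=\lambda_{\min}(\E[\mY^\top\mY]),
\]
they prove that $\E\|\ve_k\|^4\le\mu^k\|\ve_0\|^4$ and $\E\|\ve_k\|^2\ge\eta^k\|\ve_0\|^2$. Hence
\begin{equation}\label{eq:old}
\Var(\|\ve_k\|^2)\le(\mu^k-\eta^{2k})\|\ve_0\|^4 .
\end{equation}
The statement in~\cite{ACHLR} has $\eta^k$ in place of $\eta^{2k}$, but the square is needed. For RK with $\mA=\mI$ and $\ve_0$ a coordinate vector, $\mu=\eta=1-1/n$, and $\|\ve_k\|^2$ is a Bernoulli variable with mean $\eta^k$ and positive variance. We therefore compare with~\eqref{eq:old} throughout.

The same example gives equality in~\eqref{eq:old}. An improvement must thus use more information about either $\mY$ or $\ve_0$. We give results of both kinds.

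\subsection{Contributions}\label{subsec:contributions}
Let $\mH:=\mI-\E[\mY^\top\mY]$, so that $\vx^\top\mH\vx$ is the expected decrease of the squared error in one step from $\vx$. For $0\le\lambda\le\Lambda\le1$ and $\nu\ge1$, let $\cC(\lambda,\Lambda,\nu)$ be the class of random symmetric matrices $\mY$, of any size, such that $\mO\preceq\mY\preceq\mI$ almost surely, $\lambda\mI\preceq\mH\preceq\Lambda\mI$, and
\begin{equation}\label{eq:kurt}
\E\big(\|\vx\|^2-\|\mY\vx\|^2\big)^2\le\nu\,(\vx^\top\mH\vx)^2\qquad\text{for all }\vx .
\end{equation}
We call $\nu$ the \emph{kurtosis}. If $\lambda>0$, then~\eqref{eq:kurt} always holds with $\nu=1/\lambda$, and it often holds with a small constant. Our main result identifies the largest variance in this class.

\begin{theorem}\label{thm:main}
Let $\phi(t):=1-2t+\min\{\nu t^2,t\}$ and $\theta:=\phi(\lambda)$. For $k\ge1$, put
\[
V_k:=\theta^{k-1}\min\big\{1,\ 4k\Lambda,\ 9\nu k\Lambda^2,\ 40\nu(\Lambda+k\lambda^2)\big\}.
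\]
\begin{itemize}
\item[(a)] For every $\mY\in\cC(\lambda,\Lambda,\nu)$ and every $\ve_0$,
\[
\Var(\|\ve_k\|^2)\le V_k\|\ve_0\|^4 .
\]
If $\lambda=\lambda_{\min}(\mH)$, this remains true with $\theta$ replaced by $\min\{\theta,\mu\}$.
\item[(b)] There is an absolute constant $c>0$ with the following property. For all $0<\lambda\le\Lambda\le1/2$, $\nu\ge3$ and $k\ge1$, some random orthogonal projection $\mY\in\cC(\lambda,\Lambda,\nu)$ and some unit vector $\ve_0$ satisfy $\Var(\|\ve_k\|^2)\ge cV_k$.
\end{itemize}
\end{theorem}

The two parts are proved in Subsections~\ref{subsec:upper} and~\ref{subsec:lower}. Since $k\lambda\theta^{k-1}\le k\lambda(1-\lambda)^{k-1}\le1$, part (a) gives
\begin{equation}\label{eq:uniform}
\sup_{k}\Var(\|\ve_k\|^2)\le80\,\nu\Lambda\,\|\ve_0\|^4 .
\end{equation}
For RK, $\Lambda=\|\mA\|^2/\|\mA\|_F^2$ is the reciprocal of the stable rank, and $\sigma_{\min}(\mA)$ does not appear. In contrast, the right side of~\eqref{eq:old} exceeds $\|\ve_0\|^4/7$ at $k=n$ for every $\mA$. Subsection~\ref{subsec:comparison} shows that for RK and RGS our bound is never worse than~\eqref{eq:old} by more than a constant factor, and that it can decay at almost twice the exponential rate.

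Our second result makes no structural assumption on $\mY$ and uses the parameters of~\eqref{eq:old}. It shows that the variance is much smaller when the initial error is spread over many directions.

\begin{theorem}\label{thm:general}
Let $\mY$ be arbitrary, let $\mY'$ be an independent copy, and let $d\le n$ satisfy $\rank(\mY-\mY')\le d$ almost surely.
\begin{itemize}
\item[(a)] If $\mE_0\in\R^{n\times q}$ and $\mE_k=\mY_k\mE_{k-1}$, then
\[
\Var(\|\mE_k\|_F^2)\le\min\{d,q\}\,(\mu^k-\eta^{2k})\,\|\mE_0^\top\mE_0\|_F^2 .
\]
\item[(b)] If $\ve_0$ is uniform on the unit sphere and independent of the $\mY_j$, then
\[
\Var(\|\ve_k\|^2)\le\frac{d+2}{n+2}\,(\mu^k-\eta^{2k}).
\]
\end{itemize}
\end{theorem}

The proof is in Subsection~\ref{subsec:general}. One may always take $d=n$, and $d\le2\tau$ suffices for a method that uses $\tau$ rows or columns per step. Part (a) describes a solve with $q$ right-hand sides. For $q=1$ it recovers~\eqref{eq:old}. For orthonormal columns it gains a factor $q/d$ over~\eqref{eq:old} applied to $\vect(\mE_k)$.

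Finally, for rank-one updates we control every convex function of the squared error. For a symmetric matrix $\mO\preceq\mX\preceq\mI$, let $\cB(\mX)$ denote a sum of independent Bernoulli variables whose means are the eigenvalues of $\mX$.

\begin{theorem}\label{thm:convex}
Let $\mY=\mI-\omega\va\va^\top$, where the unit vector $\va$ and the scalar $\omega\in[0,2]$ have any joint law. Let $f:\R\to\R$ be convex.
\begin{itemize}
\item[(a)] If $\mE_0\in\R^{n\times q}$, $\|\mE_0\|\le1$ and $\mE_k=\mY_k\mE_{k-1}$, then
\[
\E f(\|\mE_k\|_F^2)\le\E f\big(\cB(\E[\mE_k^\top\mE_k])\big).
\]
\item[(b)] Let $\ve_0=(u_1,\dots,u_n)$ be uniform on the unit sphere and independent of the $\mY_j$, and put $m_k:=\E\|\ve_k\|^2$. Let $\xi_1,\dots,\xi_n$ be i.i.d.\ Bernoulli variables with mean $m_k$, independent of $\ve_0$. Then
\begin{equation}\label{eq:cx}
\E f(\|\ve_k\|^2)\le\E f\Big(\sum_{i=1}^n\xi_iu_i^2\Big).
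\end{equation}
In particular, for all $t>0$ and either choice of sign,
\begin{equation}\label{eq:tails}
\Var(\|\ve_k\|^2)\le\frac{3m_k(1-m_k)}{n+2},\qquad
\PP\big(\pm(\|\ve_k\|^2-m_k)\ge t\big)\le e^{-2nt^2/3}.
\end{equation}
\end{itemize}
\end{theorem}

This covers RK and RGS for every matrix, sampling distribution and relaxation parameter in $[0,2]$. It is proved in Subsection~\ref{subsec:highprob}, where we also show that~\eqref{eq:cx} and the constant $3$ are sharp.

\subsection{Related work}
Exact formulas for the mean squared error of RK, based on Kronecker products, were given by Agaskar, Wang and Lu~\cite{AWL}. Recent work on the mean includes the condition-number-free residual bound of Derezi\'nski and Dong~\cite{DD}, and the asymptotics of De Sa, Ahle, Bulatov and R\'e~\cite{DABR} for isotropic initial errors and power-law spectra. Paquette and coauthors~\cite{PLPP,PPAP} proved that SGD loss curves concentrate in high dimension under assumptions on the data. Kurtosis conditions like~\eqref{eq:kurt} are standard for least-squares SGD; see Bach and Moulines~\cite{BM}.

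Three lines of work are closest to ours.

\smallskip
\emph{1. Moment bounds.} Higher moments of the error are bounded by Pritchard and Patel~\cite{PP} and in~\cite{ACHLR}. Galli, Parletta and Paudice~\cite{GPP} use such moments to prove upper tail bounds for interpolating SGD, and show that their trade-off between rate and confidence is essentially tight. These are bounds on uncentered moments, so they do not detect the cancellation that makes the variance small. We know of no earlier sharpening of~\eqref{eq:old}, and no earlier matching lower bound in the sense of Theorem~\ref{thm:main}.

\smallskip
\emph{2. Matrix concentration bounds.} The results of Huang, Niles-Weed, Tropp and Ward~\cite{HNTW} and of Kathuria, Mukherjee and Srivastava~\cite{KMS} on random products control $\|\ve_k-\E\ve_k\|$. For RK with $\mH=\mI/n$ and $\|\ve_0\|=1$, we have $\E\|\ve_k\|^2=(1-1/n)^k$ but $\|\E\ve_k\|^2=(1-1/n)^{2k}$. So for $k\ge n$ the vector $\ve_k$ is far from its mean relative to its size, even when its norm concentrates.

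\smallskip
\emph{3. Negative dependence.} For orthogonal rows, $\omega=1$ and $\mE_0=\mI$, the quantity $\|\mE_k\|_F^2$ counts the empty cells in an occupancy problem. Theorem~\ref{thm:convex}(a) then follows from negative association and Shao's comparison theorem~\cite{Shao}. We extend this to noncommuting updates. The interpolation in our proof is in the spirit of Liggett's comparison of symmetric exclusion with independent particles~\cite[Chapter~VIII]{Liggett}. We also use that a determinant is affine along rank-one directions, as do Marcus, Spielman and Srivastava~\cite{MSS}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The rows of $\mA$ are $\va_i^\top$ and its columns are $\mA_i$; all are assumed nonzero. Expectation conditional on $\mY_1,\dots,\mY_j$ is denoted by $\E_j$. The notation $a\gtrsim b$ means that $a\ge cb$ for an absolute constant $c>0$.

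\section{Linear Methods}\label{sec:linear}

All three upper bounds start from the Doob martingale of the final error. Define
\[
\mG_0:=\mI,\qquad \mG_{s+1}:=\E[\mY^\top\mG_s\mY].
\]
Fix $k$ and $\mE_0\in\R^{n\times q}$; the vector recursion~\eqref{eq:rec} is the case $q=1$. By independence,
\begin{equation}\label{eq:doob}
\mM_j:=\E_j[\mE_k^\top\mE_k]=\mE_j^\top\mG_{k-j}\mE_j,\qquad0\le j\le k .
\end{equation}
In the proofs of the upper bounds, $j$ runs over $0,\dots,k-1$, and \emph{$s$ stands for $k-1-j$}.

\subsection{Bounds on the variance for a fixed initial error}\label{subsec:upper}

Let $\mY\in\cC(\lambda,\Lambda,\nu)$. Put $r:=1-\lambda$, $\mP:=\mI-\mY$, $\mQ:=\mI-\mY^2$, and
\[
|\vx|_\mQ:=(\vx^\top\mQ\vx)^{1/2},\qquad h(\vx):=\vx^\top\mH\vx .
\]
For fixed $\vx$ we have $\E|\vx|_\mQ^2=h(\vx)$ and $\E|\vx|_\mQ^4\le\nu h(\vx)^2$. Since $\mO\preceq\mP^2\preceq\mP\preceq\mQ\preceq\mI$, every realization of $\mY$ and all vectors $\vy,\vz$ satisfy
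\begin{equation}\label{eq:basic}
\|\mY\vz\|^2=\|\vz\|^2-|\vz|_\mQ^2,\qquad
\|\mP\vz\|\le|\vz|_\mQ\le\|\vz\|,\qquad
|\vy^\top\mP\vz|\le|\vy|_\mQ|\vz|_\mQ .
\end{equation}
By induction, $\mO\preceq\mG_s\preceq r^s\mI$. The increments of~\eqref{eq:doob} are orthogonal, so
\begin{equation}\label{eq:decomp}
\Var(\|\ve_k\|^2)=\sum_j\E\,v_s(\ve_j),\qquad v_s(\vx):=\Var(\vx^\top\mY\mG_s\mY\vx).
\end{equation}

\begin{lemma}\label{lem:step}
Let $b_s(\vx):=6h(\mG_s\vx)+3r^{2s}h(\vx)$. For every $\vx$,
\[
v_s(\vx)\le4\Lambda r^{2s}\|\vx\|^4,\qquad
v_s(\vx)\le\nu h(\vx)b_s(\vx),\qquad
b_s(\vx)\le9\Lambda r^{2s}\|\vx\|^2 .
\]
\end{lemma}

\begin{proof}
We have $v_s(\vx)\le\E\delta^2$, where
\[
\delta:=\vx^\top(\mY\mG_s\mY-\mG_s)\vx
=-(\mP\vx)^\top\mG_s(\vx+\mY\vx)
=-2(\mG_s\vx)^\top\mP\vx+(\mP\vx)^\top\mG_s\mP\vx .
\]
By~\eqref{eq:basic}, the middle expression gives $|\delta|\le2r^s\|\vx\|\,|\vx|_\mQ$, which proves the first bound. The last expression gives
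\[
\delta^2\le|\vx|_\mQ^2\big(2|\mG_s\vx|_\mQ+r^s|\vx|_\mQ\big)^2
\le|\vx|_\mQ^2\big(6|\mG_s\vx|_\mQ^2+3r^{2s}|\vx|_\mQ^2\big).
\]
By Cauchy--Schwarz and~\eqref{eq:kurt}, $\E[|\vx|_\mQ^2|\vy|_\mQ^2]\le\nu h(\vx)h(\vy)$ for fixed $\vx,\vy$. This proves the second bound. The third follows from $\mH\preceq\Lambda\mI$ and $\|\mG_s\|\le r^s$.
\end{proof}

The term $h(\mG_s\vx)$ is the delicate one. The matrices $\mG_s$ and $\mH$ need not commute, so $\mG_s$ may turn a slowly decaying direction into a fast one. The next lemma bounds this term by a difference that telescopes along the trajectory.

\begin{lemma}\label{lem:back}
Let $w_s(\vx):=\|\vx\|^2\|\mG_s\vx\|^2$. For every $\vx$,
\[
\|\vx\|^2h(\mG_s\vx)\le2\big(\E\,w_s(\mY\vx)-w_{s+1}(\vx)\big)+4r^{2s}\|\vx\|^2h(\vx).
\]
\end{lemma}

\begin{proof}
Since $\mG_{s+1}\vx=\E[\mY\mG_s\mY\vx]$, Jensen's inequality and~\eqref{eq:basic} give
\[
\|\mG_{s+1}\vx\|^2\le\E\|\mG_s\mY\vx\|^2-\E|\mG_s\mY\vx|_\mQ^2 .
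\]
Multiply by $\|\vx\|^2$. In the first term on the right, write $\|\vx\|^2=\|\mY\vx\|^2+|\vx|_\mQ^2$ and use $\|\mG_s\mY\vx\|\le r^s\|\vx\|$ on the second summand. This yields
\[
\|\vx\|^2\,\E|\mG_s\mY\vx|_\mQ^2\le\E\,w_s(\mY\vx)-w_{s+1}(\vx)+r^{2s}\|\vx\|^2h(\vx).
\]
Also, $|\mG_s\vx|_\mQ\le|\mG_s\mY\vx|_\mQ+\|\mG_s\mP\vx\|\le|\mG_s\mY\vx|_\mQ+r^s|\vx|_\mQ$. Hence
\[
h(\mG_s\vx)\le2\,\E|\mG_s\mY\vx|_\mQ^2+2r^{2s}h(\vx).
\]
The last two displays prove the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part (a)]
Assume $\|\ve_0\|=1$, and write $a_j:=\E\|\ve_j\|^4$.

\emph{The first three terms.} The function $\phi$ is nonincreasing on $[0,1]$, and $r^2\le\theta\le r$. For a unit vector $\vx$ we have $\E|\vx|_\mQ^4\le\min\{\nu h(\vx)^2,h(\vx)\}$, so
\begin{equation}\label{eq:fourth}
\E\|\mY\vx\|^4=1-2h(\vx)+\E|\vx|_\mQ^4\le\phi(h(\vx))\le\theta .
\end{equation}
Thus $a_j\le\theta^j$, the variance is at most $a_k\le\theta^{k-1}$, and $r^{2s}a_j\le\theta^{k-1}$. Lemma~\ref{lem:step} and~\eqref{eq:decomp} now give
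\[
\Var(\|\ve_k\|^2)\le k\theta^{k-1}\min\{4\Lambda,9\nu\Lambda^2\}.
\]

\emph{The fourth term.} We prove it with $36$ in place of $40$. We may assume $\nu\Lambda\le1/2$, since otherwise the first term is smaller. Then $\theta=1-2\lambda+\nu\lambda^2$. Let $\bar h(\vx):=h(\vx)-\lambda\|\vx\|^2\ge0$. For a unit vector $\vx$, \eqref{eq:fourth} gives
\begin{equation}\label{eq:slack}
\E\|\mY\vx\|^4\le\theta-\bar h(\vx)\big(2-\nu(h(\vx)+\lambda)\big)\le\theta-\bar h(\vx).
\end{equation}
Define
\[
R:=\sum_jr^{2s}\,\E[\|\ve_j\|^2\bar h(\ve_j)],\qquad
S:=\sum_jr^{2s}\,\E[\|\ve_j\|^2h(\ve_j)],\qquad
T:=\sum_j\E[\|\ve_j\|^2h(\mG_s\ve_j)].
\]
By~\eqref{eq:slack}, $a_{j+1}+\E[\|\ve_j\|^2\bar h(\ve_j)]\le\theta a_j$. Multiply by $\theta^s$, sum over $j$, and use $r^2\le\theta$ to get $a_k+R\le\theta^k$. Since $S=R+\lambda\sum_jr^{2s}a_j$, it follows that
\[
a_k+S\le\theta^{k-1}(1+k\lambda).
\]
Next apply Lemma~\ref{lem:back} at $\vx=\ve_j$. The differences $\E w_{k-j-1}(\ve_{j+1})-\E w_{k-j}(\ve_j)$ sum to at most $\E w_0(\ve_k)=a_k$, so
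\[
T\le2a_k+4S .
\]
Finally, insert $v_s\le\nu hb_s$ into~\eqref{eq:decomp} and split the factor $h(\ve_j)$ as $\bar h(\ve_j)+\lambda\|\ve_j\|^2$. We obtain
\begin{align*}
\Var(\|\ve_k\|^2)&\le9\nu\Lambda R+\nu\lambda(6T+3S)\le9\nu\Lambda R+27\nu\lambda(a_k+S)\\
&\le\nu\theta^{k-1}(9\Lambda+27\lambda+27k\lambda^2)\le36\nu(\Lambda+k\lambda^2)\,\theta^{k-1}.
\end{align*}

\emph{Replacing $\theta$ by $\theta':=\min\{\theta,\mu\}$.} Suppose $\lambda=\lambda_{\min}(\mH)$. Testing the definition of $\mu$ on $\vx\otimes\vx$ and using~\eqref{eq:fourth}, we get $\E\|\mY\vx\|^4\le\theta'$ for unit $\vx$. Jensen's inequality at a bottom eigenvector of $\mH$ then gives $r^2\le\theta'$. So the argument for the first three terms applies with $\theta'$. The fourth term matters only if $40\nu(\Lambda+k\lambda^2)<1$. In that case $r^2\ge1/2$ and $\theta\le r^2+\nu\lambda^2\le\theta'(1+2\nu\lambda^2)$. Hence $36\theta^{k-1}\le36e^{1/20}(\theta')^{k-1}\le40(\theta')^{k-1}$.
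\end{proof}

\begin{remark}
By Chebyshev's inequality, $\|\ve_k\|^2$ is within $\sqrt{V_k/\epsilon}\,\|\ve_0\|^2$ of its mean with probability at least $1-\epsilon$.
\end{remark}

\begin{remark}
Part (a) fails for general contractions. Let $k\ge1/\Lambda$ be even, let $\ve_0=(1,0)$, and let $\mY=\mU\diag(1,\sqrt{1-\Lambda})$, where $\mU$ swaps the coordinates with probability $1/k$ and is otherwise the identity. Then $\lambda=0$, $\nu=1$ and $V_k\le40\Lambda$. With probability at least $1/4$ there is no swap, and $\|\ve_k\|=1$. With probability at least $1/(2e)$ there is exactly one swap and it falls in the first half of the run, so that $\|\ve_k\|^2\le e^{-1/2}$. The variance therefore stays bounded below as $\Lambda\to0$.
\end{remark}

\subsubsection{Randomized Kaczmarz, randomized Gauss--Seidel, and the $\nu$ parameter}
For both methods, with sampling by squared norms, the extreme eigenvalues of $\mH$ are
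\[
\lambda=\frac{\sigma_{\min}^2(\mA)}{\|\mA\|_F^2},\qquad\Lambda=\frac{\sigma_{\max}^2(\mA)}{\|\mA\|_F^2}.
\]
For RK, the least admissible kurtosis is
\begin{equation}\label{eq:nuRK}
\nu=\max_{\vx\ne\mO}\frac{\|\mA\|_F^2}{\|\mA\vx\|^4}\sum_i\frac{(\va_i^\top\vx)^4}{\|\va_i\|^2}.
\end{equation}
It is at most $1+\|\Cov(\vect(\mH^{-1/2}\mQ\mH^{-1/2}))\|$. Like $\mu$, this can be computed from one $n^2\times n^2$ matrix.

The kurtosis can be small for arbitrarily ill-conditioned tall systems. Let the rows be i.i.d.\ copies of $\va\sim\mathcal N(\mO,\mS)$, with $\mS\succ\mO$, $\tr\mS=1$ and $\|\mS\|\le1/4$. As the number of rows grows, $\mH\to\mS$, and~\eqref{eq:nuRK} tends to the maximum of $\E[(\va^\top\vx)^4/\|\va\|^2]/(\vx^\top\mS\vx)^2$. Tilting the law of $\va$ by $e^{-t\|\va\|^2}$ gives a Gaussian law with smaller covariance, so
\[
\E\frac{(\va^\top\vx)^4}{\|\va\|^2}=\int_0^\infty\E\big[(\va^\top\vx)^4e^{-t\|\va\|^2}\big]\,dt
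\le3(\vx^\top\mS\vx)^2\int_0^\infty\det(\mI+2t\mS)^{-1/2}\,dt .
\]
Concavity of the logarithm gives $\det(\mI+2t\mS)\ge(1+t/2)^4$. The last integral is thus at most $2$, and the limiting kurtosis is at most $6$.

For RGS the situation is different. Here $\mA^\top\vx$ ranges over all of $\R^n$, and the analogue of~\eqref{eq:nuRK} equals $\|\mA\|_F^2/\min_i\|\mA_i\|^2\ge n$. Then~\eqref{eq:uniform} gives nothing, and the gain for RGS comes from Theorems~\ref{thm:general} and~\ref{thm:convex}.

\subsubsection{Comparison of variance bounds}\label{subsec:comparison}
Let $\mY$ be an orthogonal projection, let $\lambda$ and $\Lambda=1-\eta$ be the extreme eigenvalues of $\mH$, and let $\|\ve_0\|=1$. Testing $\E[\mY\otimes\mY]$ on $\vect(\mI)$ gives $\mu\ge\E\tr(\mY)/n\ge\eta$. Therefore
\begin{equation}\label{eq:oldlower}
\mu^k-\eta^{2k}\ge\mu^k(1-\eta^k)\ge(1-e^{-1})\,\mu^k\min\{1,k\Lambda\}.
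\end{equation}
So the bound of Theorem~\ref{thm:main}(a), taken with $\min\{\theta,\mu\}$, is at most $7/\mu$ times~\eqref{eq:old}. For RK and RGS we have $\mu\ge1-1/n\ge1/2$ and $\Lambda\ge1/n$. In particular, the right side of~\eqref{eq:oldlower} exceeds $1/7$ at $k=n$.

For a concrete case, take RK with rows drawn uniformly from the sphere, $n\ge3$. Then $\lambda=\Lambda=1/n$, $\mu=\eta=1-1/n$, and $\nu=3$ is admissible. The bound~\eqref{eq:old} and the third term of $V_k$ are, respectively,
\[
\Big(1-\frac1n\Big)^k-\Big(1-\frac1n\Big)^{2k}
\qquad\text{and}\qquad
\frac{27k}{n^2}\Big(1-\frac2n+\frac3{n^2}\Big)^{k-1}.
\]
The first shows that the standard deviation is small relative to the mean only for $k=o(n)$. The second shows this for all $k=o(n^2)$.

\subsection{Lower bound on the variance}\label{subsec:lower}

Throughout this subsection, $0<\lambda\le\Lambda\le1/2$, $\nu\ge3$ and $r=1-\lambda$. We use two examples. In the first, all directions behave alike.

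\begin{lemma}\label{lem:iso}
For each $t\in[\lambda,\Lambda]$ there is a random orthogonal projection $\mY\in\cC(\lambda,\Lambda,\nu)$ such that, for every unit vector $\ve_0$ and every $k$,
\[
\Var(\|\ve_k\|^2)\ge\tfrac13\,\phi(t)^k\min\{1,kt,\nu kt^2\}.
\]
\end{lemma}

\begin{proof}
Let $b:=\min\{1,\nu t\}$, and let $n$ be the least positive integer with $3/(n+2)\le b$. Choose $\alpha\in[0,1]$ with $b=\alpha+3(1-\alpha)/(n+2)$. We have $nt\le1$: this is clear for $n=1$, and otherwise $\nu t=b<3/(n+1)$.

Let $\mP$ be $\mI$ with probability $\alpha t$, the projection onto a uniformly random line in $\R^n$ with probability $(1-\alpha)nt$, and $\mO$ otherwise. For every unit vector $\vx$,
\[
\E[\vx^\top\mP\vx]=t,\qquad\E(\vx^\top\mP\vx)^2=tb\le\nu t^2 .
\]
So $\mY=\mI-\mP$ belongs to the class, and $\Var(\|\ve_k\|^2)=\phi(t)^k-(1-t)^{2k}$. Since $b\ge2t$, we have $\phi(t)-(1-t)^2=t(b-t)\ge tb/2$. As $\phi(t)\le1$, the variance is at least $\phi(t)^k(1-e^{-ktb/2})\ge\frac13\phi(t)^k\min\{1,ktb\}$.
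\end{proof}

In the second example, a random share of a quickly decaying error is moved into a slowly decaying subspace. The fluctuations created in the first $1/\Lambda$ steps then persist.

\begin{lemma}\label{lem:leak}
If $\lambda\le\Lambda/4$ and $k\Lambda\ge2$, then some random orthogonal projection $\mY\in\cC(\lambda,\Lambda,\nu)$ and some unit vector $\ve_0$ satisfy $\Var(\|\ve_k\|^2)\gtrsim r^{2k}\min\{1,\nu\Lambda\}$.
\end{lemma}

\begin{proof}
Put
\[
p:=\max\Big\{\frac3{2\nu},\Lambda\Big\}\le\frac12,\qquad
\beta:=\frac{\Lambda}{2p}=\min\Big\{\frac{\nu\Lambda}3,\frac12\Big\}.
\]
We work in an orthogonal sum $\R\ve_0\oplus U_1\oplus U_2$ with $\dim U_1=\dim U_2=N$, and let $N\to\infty$ with all other parameters fixed. Let $\mY=\mI-\mP$, where $\mP$ is one of three types.
\begin{itemize}
\item With probability $p$ (a \emph{transfer step}), toss a fair coin to select $U_1$ or $U_2$, draw a uniform unit vector $\vv$ in that subspace, and let $\mP$ project onto $\sqrt\beta\,\ve_0+\sqrt{1-\beta}\,\vv$.
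\item With probability $1/2$ (a \emph{bulk step}), let $\mP$ project onto the sum of uniformly random subspaces of $U_1$ and $U_2$, of dimensions $\lceil2\lambda N\rceil$ and $\lceil\Lambda N\rceil$ respectively.
\item Otherwise, let $\mP=\mO$.
\end{itemize}
We use that the squared projection of a unit vector onto a uniformly random $l$-dimensional subspace of $\R^N$ has mean $l/N$ and variance $O(1/N)$.

\emph{Membership in the class.} The matrix $\mH=\E\mP$ is scalar on each of the three summands. Its eigenvalues there are $\Lambda/2$, a number in $[\lambda,\lambda+1/N]$, and $\Lambda/2+O(1/N)$. So $\lambda\mI\preceq\mH\preceq\Lambda\mI$ for large $N$. Uniformly over unit vectors $\vx=(x_0,\vx_1,\vx_2)$,
\[
\E(\vx^\top\mP\vx)^2=\frac1p\Big(\frac\Lambda2x_0^2\Big)^2+2\Big(\lambda\|\vx_1\|^2+\frac\Lambda2\|\vx_2\|^2\Big)^2+o(1)
\le\frac{(\vx^\top\mH\vx)^2}p+o(1).
\]
Since $1/p\le2\nu/3$ and $\vx^\top\mH\vx\ge\lambda>0$, condition~\eqref{eq:kurt} holds for large $N$.

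\emph{The limit process.} Condition on the types and coins of the $k$ steps. In a transfer step, the inner product of $\vv$ with the current error tends to $0$ in probability. By induction on the step, the squared norms of the three components of the error converge in probability to numbers $(z,y_1,y_2)$, which start at $(1,0,0)$ and evolve as follows. A transfer step adds $\beta(1-\beta)z$ to the selected $y_i$, and then multiplies $z$ by $(1-\beta)^2$. A bulk step multiplies $y_1$ by $1-2\lambda$ and $y_2$ by $1-\Lambda$. Let $X$ be the value of $z+y_1+y_2$ after $k$ steps, as a function of the random types and coins. All the variables are bounded, so $\Var(\|\ve_k\|^2)\to\Var(X)$.

\emph{The variance of $X$.} Let $z_i$ be the value of $z$ after step $i$, and let $L_i$ be the number of bulk steps among $i+1,\dots,k$. Given the types, $X$ is a constant plus independent terms, one for each coin. Also, $z_{i-1}$, the type of step $i$, and $L_i$ are independent. The law of total variance and Jensen's inequality give
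\begin{align*}
\Var(X)&\ge\frac{p\beta^2(1-\beta)^2}4\sum_{i=1}^k\E[z_{i-1}^2]\;\E\big[\big((1-2\lambda)^{L_i}-(1-\Lambda)^{L_i}\big)^2\big]\\
&\ge\frac{\Lambda\beta}{32}\sum_{i=1}^k(\E z_{i-1})^2\big(r^{k-i}-(1-\Lambda/2)^{k-i}\big)^2 .
\end{align*}
Keep only the indices $i\le1/\Lambda$; there are at least $1/(2\Lambda)$ of them. For these, $\E z_{i-1}\ge(1-2p\beta)^{i-1}\ge(1-\Lambda)^{1/\Lambda}\ge1/4$. Moreover $k-i\ge1/\Lambda$ and $1-\Lambda/2\le r(1-\Lambda/4)$, so
\[
r^{k-i}-(1-\Lambda/2)^{k-i}\ge r^k(1-e^{-1/4}).
\]
Thus $\Var(X)\gtrsim\beta r^{2k}$, and any sufficiently large $N$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part (b)]
Since $\theta\ge r^2\ge1/4$, the factors $\theta^{k-1}$ and $\theta^k$ are comparable. There are three cases.

First suppose $k\Lambda\le2$. Then $\phi(\Lambda)^k\ge(1-\Lambda)^{2k}\ge4^{-4}$. Lemma~\ref{lem:iso} with $t=\Lambda$ gives a variance $\gtrsim\min\{1,k\Lambda,\nu k\Lambda^2\}\gtrsim V_k$.

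Next suppose that $k\lambda^2\ge\Lambda/16$ (which implies $k\lambda\ge1/16$), or that $\min\{k\lambda,\nu k\lambda^2\}\ge1$. In both cases
\[
\min\{1,k\lambda,\nu k\lambda^2\}\ge\tfrac1{17}\min\{1,\nu(\Lambda+k\lambda^2)\},
\]
and Lemma~\ref{lem:iso} with $t=\lambda$ gives a variance $\gtrsim V_k$.

In the remaining case, $k\Lambda>2$, $k\lambda^2<\Lambda/16$ and $k\min\{\lambda,\nu\lambda^2\}<1$. The first two inequalities give $\lambda<\Lambda/4$. The third gives $\theta^k\le r^{2k}(1+4\min\{\lambda,\nu\lambda^2\})^k\le e^4r^{2k}$. Hence $r^{2k}\min\{1,\nu\Lambda\}\gtrsim V_k$, and Lemma~\ref{lem:leak} applies.
\end{proof}

\subsection{Bounds on the variance for general update matrices}\label{subsec:general}

Here $\mY$ is arbitrary. We use the following fact. If the quadratic form of a symmetric matrix $\mD$ vanishes on a subspace of codimension at most $d$, then $\mD$ has at most $d$ positive and at most $d$ negative eigenvalues. Indeed, that subspace meets the positive and the negative spectral subspace only at $\mO$. Applying Cauchy--Schwarz to the eigenvalues with the same sign as the trace, we get
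\begin{equation}\label{eq:inertia}
(\tr\mD)^2\le d\,\|\mD\|_F^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Condition on $\mY_1,\dots,\mY_j$. The difference of two independent copies of $\mM_{j+1}$ is
\[
\mD=\mE_j^\top\big(\mY^\top\mG_s\mY-(\mY')^\top\mG_s\mY'\big)\mE_j .
\]
Its quadratic form vanishes on the kernel of $(\mY-\mY')\mE_j$, whose codimension is at most $d':=\min\{d,q\}$. By~\eqref{eq:inertia},
\[
\E_j\big(\tr(\mM_{j+1}-\mM_j)\big)^2=\tfrac12\E_j(\tr\mD)^2
\le\tfrac{d'}2\,\E_j\|\mD\|_F^2=d'\,\E_j\|\mM_{j+1}-\mM_j\|_F^2 .
\]
Summing over $j$ and using orthogonality of increments on both sides,
\begin{equation}\label{eq:trace}
\Var(\tr\mM_k)\le d'\,\E\|\mM_k-\mM_0\|_F^2=d'\big(\E\|\mM_k\|_F^2-\|\mM_0\|_F^2\big).
\end{equation}
With $\mX=\mE_j\mE_j^\top$ and $\mC=\mY_{j+1}^\top\mY_{j+1}$, we have
\[
\E_j\|\mE_{j+1}^\top\mE_{j+1}\|_F^2=\E_j\tr(\mC\mX\mC\mX)
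=\vect(\mX)^\top\E[\mC\otimes\mC]\vect(\mX)\le\mu\,\|\mE_j^\top\mE_j\|_F^2 .
\]
Hence $\E\|\mM_k\|_F^2\le\mu^k\|\mE_0^\top\mE_0\|_F^2$. Also $\mG_k\succeq\eta^k\mI$, so $\mM_0\succeq\eta^k\mE_0^\top\mE_0\succeq\mO$ and $\|\mM_0\|_F\ge\eta^k\|\mE_0^\top\mE_0\|_F$. Since $\tr\mM_k=\|\mE_k\|_F^2$, part (a) follows from~\eqref{eq:trace}.

For part (b), take $\mE_0=\mI$. Then $\|\ve_k\|^2=\ve_0^\top\mM_k\ve_0$ has mean $m_k=\tr(\mG_k)/n\ge\eta^k$. For a fixed symmetric $\mD$, the fourth moments of the uniform law on the sphere give
\[
\E(\ve_0^\top\mD\ve_0)^2=\frac{(\tr\mD)^2+2\|\mD\|_F^2}{n(n+2)}.
\]
Apply this conditionally to $\mD=\mM_k-m_k\mI$. Since $\mM_0=\E\mM_k$, inequality~\eqref{eq:trace} gives $\E(\tr\mD)^2\le d\,\E\|\mM_k-\mM_0\|_F^2\le d\,\E\|\mD\|_F^2$. Finally, $\E\|\mD\|_F^2=\E\|\mM_k\|_F^2-nm_k^2\le n(\mu^k-\eta^{2k})$. This proves (b).
\end{proof}

\begin{remark}
Part (b) also says something about deterministic initial errors. Fix $k$ and $\epsilon>0$. By the law of total variance and Markov's inequality, all but an $\epsilon$ fraction of unit vectors $\ve_0$ satisfy~\eqref{eq:old} with the extra factor $(d+2)/(\epsilon(n+2))$.
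\end{remark}

\subsection{High-probability bounds}\label{subsec:highprob}

Let $g:\{0,\dots,q\}\to\R$ have nonnegative second differences. Let $L$ be the linear functional on polynomials in $z$ of degree at most $q$ given by $L(z^l)=g(l)$. For a symmetric $q\times q$ matrix $\mX$, define
\[
F(\mX):=L\big(\det(\mI+(z-1)\mX)\big).
\]
This is a polynomial in the entries of $\mX$. If $\mO\preceq\mX\preceq\mI$, the determinant is the probability generating function of $\cB(\mX)$, so $F(\mX)=\E g(\cB(\mX))$. The function $F$ is concave in the directions of the random updates and convex in the direction of their mean, as the next lemma shows.

\begin{lemma}\label{lem:det}
Let $\mO\preceq\mX\preceq\mI$.
\begin{itemize}
\item[(i)] If $\mD=\vu\vu^\top-\vv\vv^\top$, then $F(\mX+\mD)\le F(\mX)+F'(\mX)[\mD]$.
\item[(ii)] If $\mO\preceq\mX_1\preceq\mX$, then $F(\mX_1)\ge F(\mX)+F'(\mX)[\mX_1-\mX]$.
\end{itemize}
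\end{lemma}

\begin{proof}
The polynomial $\det\big(\mI+(z-1)(\mX+\alpha\vu\vu^\top+\beta\vv\vv^\top)\big)$ is affine in each of $\alpha$ and $\beta$. If $\vu$ and $\vv$ are linearly dependent, the coefficient of $\alpha\beta$ is zero. Otherwise, let the columns of $\mV$ be an orthonormal basis of $\{\vu,\vv\}^\perp$. Expanding in an orthonormal basis adapted to $\operatorname{span}\{\vu,\vv\}$ shows that the coefficient is
\[
\big(\|\vu\|^2\|\vv\|^2-(\vu^\top\vv)^2\big)\,(z-1)^2\det\big(\mI+(z-1)\mV^\top\mX\mV\big).
\]
The last determinant has nonnegative coefficients, because $\mO\preceq\mV^\top\mX\mV\preceq\mI$. Also $L((z-1)^2z^l)=g(l+2)-2g(l+1)+g(l)\ge0$. Therefore
\[
F(\mX+\alpha\vu\vu^\top+\beta\vv\vv^\top)=F(\mX)+F'(\mX)[\alpha\vu\vu^\top+\beta\vv\vv^\top]+\alpha\beta\,F''(\mX)[\vu\vu^\top,\vv\vv^\top],
\]
with $F''(\mX)[\vu\vu^\top,\vv\vv^\top]\ge0$. Taking $\alpha=1$ and $\beta=-1$ proves (i). By bilinearity, $F''(\mX)[\mC,\mC]\ge0$ for all $\mC\succeq\mO$ and all $\mO\preceq\mX\preceq\mI$. So $F$ is convex on the segment from $\mX$ to $\mX_1$, which proves (ii).
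\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}, Part (a)]
Since $\mY$ is a contraction, $\mG_1\preceq\mG_0$. The map $\mG\mapsto\E[\mY\mG\mY]$ preserves the semidefinite order, so $\mO\preceq\mG_{s+1}\preceq\mG_s\preceq\mI$ for all $s$. With $\mX:=\mE_j^\top\mG_s\mE_j$, this gives $\mO\preceq\mM_j\preceq\mX\preceq\mI$.

Let $\va$ be the vector sampled at step $j+1$. The quadratic form of
\[
\mM_{j+1}-\mX=\mE_j^\top(\mY_{j+1}\mG_s\mY_{j+1}-\mG_s)\mE_j
\]
vanishes on the kernel of $\va^\top\mE_j$. So this matrix has at most one positive and at most one negative eigenvalue, and it has the form $\vu\vu^\top-\vv\vv^\top$. Parts (i) and (ii) of Lemma~\ref{lem:det}, together with $\E_j\mM_{j+1}=\mM_j$, give
\[
\E_jF(\mM_{j+1})\le F(\mX)+F'(\mX)[\mM_j-\mX]\le F(\mM_j).
\]
Thus, for every $g$ with nonnegative second differences,
\begin{equation}\label{eq:super}
\E F(\mM_k)\le F(\mM_0)=\E g(\cB(\mM_0)).
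\end{equation}
Take $g=f$. By Jensen's inequality, $f(\tr\mM_k)\le F(\mM_k)$, and part (a) follows.
\end{proof}

For part (b) we use two published results. Hoeffding~\cite[Theorem~3]{Hoeffding} showed that if $g$ has nonnegative second differences, then among sums $W$ of $n$ independent Bernoulli variables with given $\E W$, the binomial law maximizes $\E g(W)$. Marchal and Arbel~\cite{MA} showed that a $\mathrm{Beta}(\alpha,\beta)$ variable $Z$ satisfies $\E e^{x(Z-\E Z)}\le\exp\big(x^2/(8(\alpha+\beta+1))\big)$ for all real $x$.

\begin{proof}[Proof of Theorem~\ref{thm:convex}, Part (b)]
Take $\mE_0=\mI$. Put $Z_l:=u_1^2+\dots+u_l^2$ and $g(l):=\E f(Z_l)$. By exchangeability, the second difference of $g$ at $l$ equals
\[
\E\big[f(Z_l+u_{l+1}^2+u_{l+2}^2)-f(Z_l+u_{l+1}^2)-f(Z_l+u_{l+2}^2)+f(Z_l)\big],
\]
which is nonnegative because $f$ is convex.

Condition on $\mM_k$, and let $\gamma_i\in[0,1]$ be its eigenvalues. By rotation invariance, $\|\ve_k\|^2$ has the law of $\sum_i\gamma_iu_i^2$. By Jensen's inequality, replacing each $\gamma_i$ by an independent Bernoulli variable with mean $\gamma_i$ can only increase the expectation of $f$. By exchangeability, the resulting expectation is $F(\mM_k)$. Now let $W=\sum_i\xi_i$, which is binomial with mean $nm_k=\tr\mG_k$. Inequality~\eqref{eq:super} and Hoeffding's theorem give
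\[
\E f(\|\ve_k\|^2)\le\E F(\mM_k)\le\E g(\cB(\mG_k))\le\E g(W)=\E f\Big(\sum_i\xi_iu_i^2\Big).
\]
This is~\eqref{eq:cx}.

For $f(y)=(y-m_k)^2$, the right side equals $m_k(1-m_k)\sum_i\E u_i^4=3m_k(1-m_k)/(n+2)$. For the tails, take $f(y)=e^{x(y-m_k)}$. Given $W$, the sum $\sum_i\xi_iu_i^2$ has mean $W/n$, and it is either constant or $\mathrm{Beta}(W/2,(n-W)/2)$. The Marchal--Arbel bound, followed by Hoeffding's lemma for $W/n$, gives
\[
\E e^{x(\|\ve_k\|^2-m_k)}\le\exp\Big(\frac{x^2}{4(n+2)}+\frac{x^2}{8n}\Big)\le e^{3x^2/(8n)} .
\]
Markov's inequality with $x=\pm4nt/3$ completes the proof of~\eqref{eq:tails}.
\end{proof}

\begin{remark}
The comparison~\eqref{eq:cx} is sharp in every dimension. Fix $t>0$, let $\va$ be a uniformly random coordinate vector, and let $\omega$ be an independent Bernoulli variable with mean $nt/k$. Any $l$ given coordinates all survive $k$ steps with probability $(1-lt/k)^k$, which tends to $e^{-lt}$ as $k\to\infty$. The survival indicators therefore become i.i.d., and~\eqref{eq:cx} becomes an equality in the limit. For standard RK, the matrix $\mA=\diag(1,\epsilon,\dots,\epsilon)$ with $k=\lceil t/\epsilon^2\rceil$ and $\epsilon\to0$ gives the same limit in $n-1$ coordinates. Letting $n\to\infty$ shows that the constant $3$ in~\eqref{eq:tails} cannot be lowered for RK either.
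\end{remark}

\section{Conclusions}

For linear methods whose updates are positive semidefinite contractions, we found the worst-case variance of the squared error up to an absolute constant, as a function of $k$, $\lambda$, $\Lambda\le1/2$ and $\nu\ge3$. For general updates of low rank, the bound of~\cite{ACHLR} improves by a factor proportional to the dimension for most initial errors. For RK and RGS started in a random direction, independent removal of coordinates is the extremal case for every convex function of the squared error.

Two questions remain. The examples in Subsection~\ref{subsec:lower} use projections of varying rank, so Theorem~\ref{thm:main} is optimal for projection methods as a class, and a smaller bound may hold for RK alone in some parameter ranges. It would also be useful to extend Theorem~\ref{thm:convex} to block methods, where the updates of $\mM_j$ can have several eigenvalues of each sign.

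\end{document}
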